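# The Baire class of generalized semi-inner products with applications to Banach spaces of functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how regular a generalized semi-inner product (g.s.i.p.) inducing a given norm can be. For every infinite countable ordinal $\xi$, we construct a Banach space that has a semi-inner product of Baire class $\xi$, while no equivalent norm is induced by a g.s.i.p. of smaller class. As applications, we show that no g.s.i.p. inducing the norm of a space that contains $\ell_\infty$ isomorphically is Borel measurable. If the space contains $\ell_\infty(\omega_1)$, none is Borel even in each variable separately. For $\ell_\infty$ with its usual norm, the existence of a separately Borel g.s.i.p. is independent of ZFC.

*Keywords:* Generalized semi-inner products; Duality mappings; Borel selections; Baire classes; Renormings; Banach function spaces

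## 1. Introduction

Let $V$ be a complex normed space. Following Zhang and Zhang [21], a function $[\cdot,\cdot]_\varphi:V\times V\to\mathbb C$ is called a *generalized semi-inner product* (g.s.i.p.) if

1. it is linear in the first variable;
2. $[x,x]_\varphi>0$ whenever $x\ne0$;
3. $|[x,y]_\varphi|\le\varphi([x,x]_\varphi)\,\psi([y,y]_\varphi)$ for all $x,y$, with equality for $x=y$.

Here $\varphi,\psi:\mathbb R_+\to\mathbb R_+$ vanish at $0$. Throughout the paper, a g.s.i.p. on $V$ is required to be *compatible* with the norm, that is, $\varphi([x,x]_\varphi)=\|x\|$. The case $\varphi(t)=\psi(t)=\sqrt t$ is the *semi-inner product* (s.i.p.) of Lumer [11].

The functionals $J_\varphi(y):=[\cdot,y]_\varphi$ belong to $V^*$ and satisfy

$$J_\varphi(y)(y)=\|J_\varphi(y)\|\,\|y\|>0,\qquad y\neq0. \tag{1.1}$$

Conversely, let $\varphi$ be a gauge function, that is, an increasing homeomorphism of $\mathbb R_+$. Any choice of $u_y\in V^*$ with $\|u_y\|\le1$ and $u_y(y)=\|y\|$ gives a g.s.i.p.

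$$[x,y]_\varphi:=\frac{\varphi^{-1}(\|y\|)}{\|y\|}\,u_y(x),\qquad [x,0]_\varphi:=0. \tag{1.2}$$

Thus every normed space has a g.s.i.p. [21, Theorem 2.2]. This existence theorem gives no regularity in $y$, although some is needed for integration. In the learning scheme of [21, Section 4], for instance, the samples come from functionals $\nu_\omega$, and $\omega\mapsto\nu_\omega(f)$ must be measurable. For $\nu_\omega=J_\varphi(y_\omega)$, this holds for all Borel measurable maps $\omega\mapsto y_\omega$ exactly when $[f,\cdot]_\varphi$ is Borel.

To measure regularity, let $\alpha$ be a countable ordinal. A complex function on a metric space is of *(Baire) class* $\alpha$ if preimages of open sets belong to the Borel class $\mathbf\Sigma^0_{\alpha+1}$. With respect to the norm topology, we say that a g.s.i.p. is

- *Borel* if it is a Borel function on $V\times V$;
- *of class* $\alpha$ if $[x,\cdot]_\varphi$ is of class $\alpha$ for every $x$;
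- *separately Borel* if $[x,\cdot]_\varphi$ is Borel for every $x$.

A Borel g.s.i.p. is of some countable class, and a g.s.i.p. of countable class is separately Borel.

The bottom of this scale is classical. An s.i.p. of class $0$ exists exactly when the norm is Gâteaux differentiable [5,14], and Day [4] proved that no equivalent norm on $\ell_\infty$ has this property. Selection theorems give upper bounds. Those of Jayne and Rogers [7] yield an s.i.p. of class $1$ on every Asplund space. See also [6], and [2] for recent work on Borel subgradients in finite dimensions. Failure of smoothness does not force a high class: every $L_1$-space has the class $1$ s.i.p. $\|y\|\int x\,\overline{\operatorname{sgn}y}$. We know of no earlier lower bound for a g.s.i.p. that goes beyond excluding class $0$. The purpose of this paper is to prove such bounds at every countable level, for all equivalent norms and all $\varphi$.

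Firstly, Section 2 records what standard methods achieve. Every Banach space has a g.s.i.p. that is continuous at a dense $G_\delta$ set of points, and spaces of density at most $\aleph_1$ have a separately Borel one.

Secondly, in Sections 3 and 4 we construct, for $1\le\xi<\omega_1$, a compact space $K_\xi$ with two properties:

(a) $C(K_\xi)$ has a Borel s.i.p. of class $1+\xi$;

(b) no equivalent norm on $C(K_\xi)$ has a g.s.i.p. of class $\alpha<\xi$.

For infinite $\xi$ we have $1+\xi=\xi$, so the bounds match. For finite $\xi$ a gap of one remains.

Finally, Section 5 treats familiar spaces. We show that a space containing an isomorphic copy of $\ell_\infty$ has no g.s.i.p. of any countable class. Day's theorem is the case of class $0$. It follows that a Banach function space over a countably generated $\sigma$-finite measure space has a Borel g.s.i.p. if and only if it is separable. We also prove that spaces containing $\ell_\infty(\omega_1)$ have no separately Borel g.s.i.p., and that ZFC does not decide whether $\ell_\infty$ with its usual norm has one.

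## 2. Measurable generalized semi-inner products

We use some standard facts about metric spaces [9, §§30–31]. The functions of class $\alpha$ form an algebra that is closed under uniform limits. Pointwise limits of sequences of them are of class $\alpha+1$. A locally finite union of $\mathbf\Sigma^0_\beta$ sets is $\mathbf\Sigma^0_\beta$.

The two results of this section are included to delimit the lower bounds. The first uses the transfinite extension method of von Neumann and Stone [13]; compare [6].

**Proposition 2.1.** *Let $\varphi$ be a gauge function. If $V$ has density at most $\aleph_1$, then it has a separately Borel g.s.i.p. $[\cdot,\cdot]_\varphi$. If $V$ is separable, this g.s.i.p. is Borel.*

**Proof.** The directional derivative $p_y(x):=\inf_n n(\|y+x/n\|-\|y\|)$ is Borel in $y$ and sublinear in $x$. It satisfies $p_y(x)\le\|x\|$ and $p_y(-y)=-\|y\|$.

Take a real-linearly independent family $(x_\beta)$ of length at most $\omega_1$ with dense real span. Construct real-linear functionals $l_y\le p_y$ by the Hahn–Banach formula

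$$l_y(x_\beta):=\inf_z\{p_y(x_\beta+z)-l_y(z)\},$$

where $z$ runs over the real span of the preceding vectors. By continuity, it suffices to use their countably many rational combinations. Hence $l_y(x_\beta)$ is Borel in $y$, by induction.

Extend $l_y$ to $V$ by continuity and use $u_y(x):=l_y(x)-il_y(ix)$ in (1.2). The resulting g.s.i.p. is continuous in $x$ and Borel in $y$. If $V$ is separable, it is therefore jointly Borel. □

The second result uses minimal upper semicontinuous maps, as in [14, Chapter 7].

**Proposition 2.2.** *For every Banach space $V$ and gauge function $\varphi$, some g.s.i.p. $[\cdot,\cdot]_\varphi$ is continuous at each point of a dense $G_\delta$ subset of $V\times V$.*

**Proof.** Give the dual ball $B_{V^*}$ its weak\* topology. By compactness and Zorn's lemma, the closed set $\{(y,u)\in V\times B_{V^*}:u(y)=\|y\|\}$ has a minimal closed subset $\Lambda$ that projects onto $V$. Choose $(y,u_y)\in\Lambda$ for each $y$.

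Fix $x_0,y_0\in V$, $\varepsilon>0$ and an open set $G\ni y_0$. Put $W:=\{u:|u(x_0)-u_{y_0}(x_0)|<\varepsilon\}$. The projection of $\Lambda\setminus(G\times W)$ is closed, and it is a proper subset of $V$ by minimality. Its complement $G'$ is a nonempty open subset of $G$ on which $u_y\in W$. So

$$|u_y(x)-u_{y_0}(x_0)|<2\varepsilon\quad\text{for } y\in G',\ \|x-x_0\|<\varepsilon.$$

It follows that $(x,y)\mapsto u_y(x)$ has oscillation less than $5\varepsilon$ on a dense open set. Baire's theorem and (1.2) complete the proof. □

## 3. A scale of Banach spaces

Let $\Omega:=\{0,1\}^{\mathbb N}$. Fix an uncountable family $\mathcal E$ of infinite subsets of $\mathbb N$, any two of which have finite intersection.

We define *symbols* and their ranks recursively. The symbols of rank $0$ are the clopen subsets of $\Omega$. A *gate* is a sequence $\gamma=(a_n)_{n\in\mathbb N}$ of symbols, and its rank is $\sup_n(\operatorname{rank}a_n+1)$. For each gate $\gamma$ and each $E\in\mathcal E$, the pair $(\gamma,E)$ is a symbol of the same rank as $\gamma$.

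Fix $1\le\xi<\omega_1$, and let $\Gamma_\xi$ be the set of symbols of rank at most $\xi$. Let $K_\xi$ consist of those $z\in\{0,1\}^{\Gamma_\xi}$ that satisfy the following conditions, the last two for every gate $\gamma=(a_n)$ of rank at most $\xi$.

- **(K1)** There is $\pi(z)\in\Omega$ with $z(a)=1_a(\pi(z))$ for all $a$ of rank $0$.
- **(K2)** If $n$ is the least index with $z(a_n)=1$, then $z(\gamma,E)=0$ exactly for those $E$ that contain $n$.
- **(K3)** If $z(a_n)=0$ for all $n$, then $z(\gamma,E)=0$ for at most one $E$.

Given (K2), condition (K3) says that $z(\gamma,E)=z(\gamma,E')=0$ with $E\ne E'$ forces $z(a_n)=1$ for some $n$ in the finite set $E\cap E'$. Hence $K_\xi$ is closed, and so compact. Introduce the clopen sets

$$\langle a\rangle:=\{z\in K_\xi:z(a)=1\},\qquad D_{\gamma,n}:=\langle a_n\rangle\setminus\bigcup_{m<n}\langle a_m\rangle,\qquad D_{\gamma,E}:=K_\xi\setminus\langle(\gamma,E)\rangle .$$

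The set $D_{\gamma,n}$ is contained in $D_{\gamma,E}$ if $n\in E$, and is disjoint from it otherwise. Moreover,

$$D_{\gamma,E}\cap D_{\gamma,E'}=\bigcup_{n\in E\cap E'}D_{\gamma,n},\qquad E\ne E'. \tag{3.1}$$

Call $S\subseteq\Gamma_\xi$ *hereditary* if it contains all symbols of rank $0$ and, together with $(\gamma,E)$, all terms of $\gamma$. By induction on rank, every symbol lies in a countable hereditary set. For $z\in K_\xi$ and hereditary $S$, let $z^S$ agree with $z$ on $S$, and define it elsewhere by the recursion

$$z^S(\gamma,E)=0\iff\min\{n:z^S(a_n)=1\}\text{ exists and belongs to }E. \tag{3.2}$$

Then $z^S\in K_\xi$. Indeed, if no symbol $(\gamma,E)$ lies in $S$, conditions (K2) and (K3) for $\gamma$ follow from (3.2). Otherwise $z^S(a_n)=z(a_n)$ for all $n$, and they follow from (3.2) and the same conditions for $z$.

Starting from the values $1_a(t)$ at rank $0$, the same recursion defines a map $s:\Omega\to K_\xi$ with $\pi(s(t))=t$. By induction, each $s^{-1}\langle a\rangle$ is Borel. Thus $f\circ s$ is Borel for every $f\in C(K_\xi)$. We regard $C(\Omega)$ as a subalgebra of $C(K_\xi)$ through the continuous surjection $\pi$.

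**Theorem 3.1.** *The space $V:=C(K_\xi)$ with the supremum norm has an s.i.p. that is of class $1+\xi$ as a function on $V\times V$.*

**Proof.** We shall select a point $\kappa(y)$ from each of the compact sets $M(y):=\{z:|y(z)|=\|y\|\}$. Note that $\{y:M(y)\cap B\ne\emptyset\}$ is closed for each clopen $B\subseteq K_\xi$.

Call a map on $V$ a *step map* if its fibers form a locally finite family of $F_\sigma$ sets. Every union of fibers is then $F_\sigma$, and any function of finitely many step maps is a step map.

The functions that depend on finitely many coordinates are dense in $V$. For each $n$, cover $V$ by the open balls of radius $1/n$ centered at these functions. Take a locally finite open refinement, well-order it, and assign to each $y$ the first member that contains it. This yields a step map $q_n$ whose values depend on finitely many coordinates and which satisfies $\|q_n(y)-y\|<1/n$.

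For each function $f$ depending on finitely many coordinates, fix an enumerated countable hereditary set $S_f$ that contains these coordinates. Then

$$S(y):=\bigcup_nS_{q_n(y)}$$

is hereditary, and $y(z)$ depends only on $z|_{S(y)}$. A fixed bijection between $\mathbb N$ and $\mathbb N^2$ enumerates $S(y)$ as $e_1(y),e_2(y),\dots$, where each $e_k$ is a step map.

Define $b_k(y)\in\{0,1\}$ recursively. Put $b_k(y):=0$ if some $z\in M(y)$ satisfies $z(e_j(y))=b_j(y)$ for $j<k$ and $z(e_k(y))=0$. Otherwise put $b_k(y):=1$. On each fiber of $(e_1,\dots,e_k,b_1,\dots,b_{k-1})$, the first alternative is a closed condition on $y$. Hence each $b_k$ is a step map. By compactness, there is $z_y\in M(y)$ with $z_y(e_k(y))=b_k(y)$ for all $k$. Set

$$\kappa(y):=(z_y)^{S(y)}\in M(y).$$

For a symbol $a$ and $i\in\{0,1\}$, the set

$$F_{a,i}:=\{y:a\in S(y),\ z_y(a)=i\}=\bigcup_k\{y:e_k(y)=a,\ b_k(y)=i\}$$

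is $F_\sigma$. In particular, $\kappa^{-1}\langle a\rangle$ is both $F_\sigma$ and $G_\delta$ when $a$ has rank $0$. By (3.2) and (K2),

$$\kappa^{-1}(D_{\gamma,E})=F_{(\gamma,E),0}\cup\bigcup_{n\in E}\kappa^{-1}(D_{\gamma,n}).$$

Induction on the rank $\zeta$ of $\gamma$ shows that this set is $\mathbf\Sigma^0_{1+\zeta}$. Therefore $f\circ\kappa$ is of class $1+\xi$ whenever $f$ depends on finitely many coordinates.

By local finiteness, $(x,y)\mapsto q_n(x)(\kappa(y))$ is of class $1+\xi$ on $V\times V$. So is its uniform limit $h(x,y):=x(\kappa(y))$. The function $[x,y]:=h(x,y)\overline{h(y,y)}$ is the required s.i.p. □

## 4. Lower bounds for the Baire class

We begin with a model of a set whose Borel class cannot be lowered by altering it on a meager set.

A *tree of rank* $\xi$ is a set $T$ of finite sequences of positive integers, closed under initial segments, with an ordinal-valued function $r$ such that:

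- $r(\emptyset)=\xi$;
- nodes of rank $0$, called leaves, have no children;
- every other node $\sigma$ has infinitely many children $\sigma n$, their ranks are nondecreasing in $n$, and $\sup_n(r(\sigma n)+1)=r(\sigma)$.

Such trees exist for every countable $\xi$. Write $T_\sigma$ for the set of nodes that extend $\sigma$, including $\sigma$ itself. Let $L_\sigma$ be the set of leaves in $T_\sigma$, and put $L:=L_\emptyset$.

A *labeling* is a map $v:T\to\{0,1\}$ such that, for each non-leaf $\sigma$, exactly one node among $\sigma$ and its children has label $1$. By induction on rank, $T_\sigma$ has labelings with either value at $\sigma$. The labelings of $T$ form a $G_\delta$ subset $X_T$ of $\{0,1\}^T$, hence a Polish space.

The following lemma is a version of the rank arguments of Steel [17] and Miller [12].

**Lemma 4.1.** *Let $T$ have rank $\xi\ge1$, and let $S\subseteq\{0,1\}^L$ be $\mathbf\Sigma^0_\xi$. Then the sets $\{v:v|_L\in S\}$ and $\{v:v(\emptyset)=1\}$ have nonmeager symmetric difference in $X_T$.*

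**Proof.** We first make an observation.

$(*)$ If $\rho$ is not a leaf, $w$ labels $T_\rho$, and $F\subseteq T_\rho\setminus\{\rho\}$ is finite, then some labeling of $T_\rho$ agrees with $w$ on $F$ and vanishes at $\rho$.

Indeed, if $w(\rho)=1$, choose a child whose subtree misses $F$. Relabel that subtree so that the child has label $1$, and give $\rho$ the label $0$.

For $1\le\eta\le\xi$, let $\tau_\eta$ be the topology on $X_T$ generated by the coordinates of rank less than $\eta$. Interior and category will refer to the full product topology. We claim that, for $1\le\eta<\xi$, the interior of a $\tau_\eta$-closed set $Z$ is $\tau_{\eta+1}$-open.

Let $u$ be an interior point of $Z$. Choose a finite $H\subseteq T$ such that every labeling that agrees with $u$ on $H$ belongs to $Z$. Enlarge $H$ so that it contains the root and is closed under initial segments. Enlarge it further so that, with each $\sigma$ of rank greater than $\eta$, it contains the finitely many children of $\sigma$ of rank less than $\eta$, and also the child with $u$-label $1$ if there is one. By König's lemma, $H$ remains finite. Put

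$$H_0:=\{\sigma\in H:r(\sigma)\le\eta\},\qquad H_1:=H\setminus H_0.$$

Let $w\in X_T$ agree with $u$ on $H_0$, and let $F$ be a finite set of nodes of rank less than $\eta$. Define $w':=u$ on $H_1$. The rest of $T$ is partitioned into the subtrees $T_\rho$, where $\rho\notin H_1$ has its parent in $H_1$.

- If $\rho\in H_0$, put $w':=w$ on $T_\rho$.
- Otherwise $r(\rho)\ge\eta$, $u(\rho)=0$ and $T_\rho\cap H=\emptyset$. Use $(*)$ to define $w'$ on $T_\rho$ so that $w'(\rho)=0$ and $w'=w$ on $F\cap T_\rho$.

Since $w'$ agrees with $u$ at the nodes of $H_1$ and at their children, it is a labeling. It agrees with $u$ on $H$, so it lies in $Z$. It also agrees with $w$ on $F$. As $F$ was arbitrary and $Z$ is $\tau_\eta$-closed, $w\in Z$. This proves the claim.

It follows by induction on $\zeta\le\xi$ that, for every $\mathbf\Sigma^0_\zeta$ set $S'\subseteq\{0,1\}^L$, the set $\{v:v|_L\in S'\}$ differs from a $\tau_\zeta$-open set by a meager set. This is clear for $\zeta=1$. For $\zeta>1$, the induction hypothesis shows that, modulo a meager set, it is a countable union of $\tau_\eta$-closed sets with $\eta<\zeta$. Each of these may be replaced by its interior, which is $\tau_\zeta$-open by the claim.

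If the lemma failed, the nonempty open set $\{v(\emptyset)=1\}$ would therefore differ by a meager set from a $\tau_\xi$-open set $O$. Then $O\ne\emptyset$, and by $(*)$ it meets the open set $\{v(\emptyset)=0\}$. This contradicts Baire's theorem. □

We next fit such a tree to a given operator. Let $\mathcal B(\Omega_0)$ denote the bounded Borel functions on $\Omega_0$ with the supremum norm. Operators on spaces of Baire functions were studied by Bade [1] and Dashiell [3] in connection with complementation and isomorphism problems. The use of $\mathcal E$ in Step 2 below follows Whitley's proof [20] that $c_0$ is not complemented in $\ell_\infty$.

**Proposition 4.2.** *Let $\Omega_0\subseteq\Omega$ be homeomorphic to $\Omega$. Let $R:C(K_\xi)\to\mathcal B(\Omega_0)$ be a bounded linear operator that vanishes on $C(\Omega)$. Then there is a clopen $A\subseteq K_\xi$ such that no $\mathbf\Sigma^0_\xi$ subset of $\Omega_0$ coincides with $s^{-1}(A)$ on the set $\{t\in\Omega_0:R1_A(t)=0\}$.*

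**Proof.** Take a tree $T$ of rank $\xi$ in which every non-leaf $\sigma$ has the children $\sigma n$, $n\in\mathbb N$. Identify $\Omega_0$ with $\{0,1\}^L$.

To each node $\sigma$ we shall attach a symbol $a_\sigma$ of rank $r(\sigma)$ and nonempty sets $Y^0_\sigma,Y^1_\sigma\subseteq\Omega_0$. These sets will depend only on the coordinates in $L_\sigma$ and will satisfy

$$s(t)(a_\sigma)=i\qquad\text{for }t\in Y^i_\sigma. \tag{4.1}$$

For a leaf $\sigma$, put $Y^i_\sigma:=\{t:t_\sigma=i\}$, and let $a_\sigma$ be a clopen subset of $\Omega$ whose trace on $\Omega_0$ is $Y^1_\sigma$.

We treat the other nodes one at a time, along a well-ordering in which the ranks are nondecreasing. At each stage we maintain:

- a Polish topology $\tau$ on $\Omega_0$ in which all sets $Y^i_\rho$ defined so far are clopen. It has countably many generating sets, each attached to a leaf or a treated node $\rho$ and depending only on the coordinates in $L_\rho$;
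- the countable algebra $\mathcal A$ generated by the sets $\langle a_\rho\rangle$ defined so far;
- a countable family $\mathcal G$ of dense $\tau$-open sets such that $R1_B=0$ on $\bigcap\mathcal G$ for all $B\in\mathcal A$.

Initially the generating sets are the $Y^i_\rho$ for leaves $\rho$, and $\mathcal G=\{\Omega_0\}$. At a limit stage we collect all earlier generating sets, algebras and families $\mathcal G$. The topology is Polish by [8, 13.3]. The members of $\mathcal G$ remain dense, because every basic open set comes from an earlier stage.

Now let $\sigma$ be the next node.

*Step 1: refining the topology.* Let $\mathcal O$ be the base of finite intersections of generating sets. Neither $\sigma$ nor any of its ancestors has been treated. Hence each member of $\mathcal O$ depends only on coordinates outside $L_\sigma$ and on finitely many of the blocks $L_{\sigma m}$.

Enumerate $\mathcal O\times\mathcal G$ as $(O_j,G_j)$, $j\in\mathbb N$, and put $c_1:=1$. Given $c_1<\dots<c_j$, consider those of the open sets

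$$O_j\cap\bigcap_{n\le j}Y^{\epsilon_n}_{\sigma c_n},\qquad \epsilon\in\{0,1\}^j,$$

that are nonempty. Inside each, choose a nonempty member of $\mathcal O$ contained in $G_j$. Take $c_{j+1}>c_j$ so large that none of the chosen sets depends on a block $L_{\sigma m}$ with $m\ge c_{j+1}$. Write $\sigma_n$ for the child $\sigma c_n$.

For $\epsilon\in\{0,1\}^{\mathbb N}$, let $C_\epsilon:=\bigcap_nY^{\epsilon_n}_{\sigma_n}$. This set is closed, and it is nonempty because the blocks are disjoint. If $O_j$ meets $C_\epsilon$, then so does $O_j\cap G_j$. To see this, take a point of the set chosen for $(\epsilon_1,\dots,\epsilon_j)$, and alter it on each block $L_{\sigma_n}$, $n>j$, so that it belongs to $Y^{\epsilon_n}_{\sigma_n}$. Thus every $G\in\mathcal G$ has dense trace on every $C_\epsilon$.

Attach to $\sigma$ the new generating sets

$$Y^1_\sigma:=\bigcap_mY^0_{\sigma_m},\qquad W_{\sigma,n}:=Y^1_{\sigma_n}\cap\bigcap_{m\ne n}Y^0_{\sigma_m},\quad n\in\mathbb N.$$

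They are pairwise disjoint and of the form $C_\epsilon$. The refined topology, again denoted by $\tau$, is therefore Polish [8, 13.2, 13.3], and all members of $\mathcal G$ are still dense.

*Step 2: choosing the symbol.* The gate $\gamma:=(a_{\sigma_n})_n$ has rank $r(\sigma)$, and every $D_{\gamma,n}$ belongs to $\mathcal A$. We claim that there is $E\in\mathcal E$ such that

$$R1_{B\cap D_{\gamma,E}}=0\ \text{ off a $\tau$-meager set, for every }B\in\mathcal A. \tag{4.2}$$

Suppose not. Borel functions have the Baire property for $\tau$, and $\mathcal E$ is uncountable. So there are $B\in\mathcal A$, a rational $\varepsilon>0$ and a nonempty basic open set $O$ such that, for infinitely many $E$, we have $|R1_{B\cap D_{\gamma,E}}|>\varepsilon$ on a comeager subset of $O$. Choose distinct such sets $E_1,\dots,E_k$ with $k\varepsilon>\|R\|$. Choose $t\in O\cap\bigcap\mathcal G$ at which all $k$ inequalities hold.

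Let $I:=\bigcup_{i\ne j}(E_i\cap E_j)$, a finite set. By (3.1), the clopen sets

$$B_i:=(B\cap D_{\gamma,E_i})\setminus\bigcup_{n\in I\cap E_i}D_{\gamma,n}$$

are pairwise disjoint. Each is obtained from $B\cap D_{\gamma,E_i}$ by removing a subset that belongs to $\mathcal A$. Hence $|R1_{B_i}(t)|>\varepsilon$. But disjointness gives $\sum_i|R1_{B_i}(t)|\le\|R\|$, a contradiction.

Fix $E_\sigma$ satisfying (4.2), and put

$$a_\sigma:=(\gamma,E_\sigma),\qquad Y^0_\sigma:=\bigcup_{n\in E_\sigma}W_{\sigma,n}.$$

Then (4.1) follows from the recursion (3.2) that defines $s$. The union $Y^0_\sigma\cup Y^1_\sigma$ was closed before the refinement, so both sets are now clopen.

With $D:=D_{\gamma,E_\sigma}$, every member of the enlarged algebra has an indicator of the form $1_{B\cap D}+1_{B'}-1_{B'\cap D}$, where $B,B'\in\mathcal A$. By (4.2), adding countably many dense open sets to $\mathcal G$ restores the third requirement. This completes the construction.

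*Step 3: applying Lemma 4.1.* Let $\tau$ and $\mathcal G$ be the final topology and family. Put $A:=\langle a_\emptyset\rangle$ and $X:=Y^0_\emptyset\cup Y^1_\emptyset$. The set $X$ is nonempty and $\tau$-clopen.

Form a subtree $T'$ by keeping the root and, for every kept non-leaf $\sigma$, the children $\sigma_n$ with $n\in E_\sigma$. It is again a tree of rank $\xi$. Each $t\in X$ determines a labeling $v_t$ of $T'$ by the condition $t\in Y^{v_t(\sigma)}_\sigma$.

Consider a node $\rho\notin T'$ whose parent $\sigma$ lies in $T'$. If $\rho$ is one of the $\sigma_n$, let $Z_\rho\subseteq\{0,1\}^{L_\rho}$ be the projection of $Y^0_\rho$. Otherwise let $Z_\rho:=\{0,1\}^{L_\rho}$. Topologize $Z_\rho$ by the generating sets attached to the nodes of $T_\rho$, and put $Z:=\prod_\rho Z_\rho$. We claim that

$$t\mapsto\big(v_t,(t|_{L_\rho})_\rho\big)$$

is a homeomorphism of $(X,\tau)$ onto $X_{T'}\times Z$.

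A pair $(v,z)$ prescribes all coordinates of a point $t$, and induction on rank gives $t\in Y^{v(\sigma)}_\sigma$ for all $\sigma\in T'$. So the map is bijective. For $\sigma\in T'$, the open set $Y^i_\sigma\cap X$ is $\{v_t(\sigma)=i\}$. The set $W_{\sigma,n}\cap X$ is $\{v_t(\sigma_n)=1\}$ if $n\in E_\sigma$, and is empty otherwise. The remaining generating sets are those of $Z$. This proves the claim.

Suppose that a $\mathbf\Sigma^0_\xi$ set $S\subseteq\Omega_0$ coincides with $s^{-1}(A)$ on $\{R1_A=0\}$. The latter set contains $\bigcap\mathcal G$. By (4.1), the equivalence

$$t\in S\iff v_t(\emptyset)=1$$

holds on a comeager subset of $X$. By the Kuratowski–Ulam theorem [8, 8.41], for some fixed $z\in Z$ it holds for comeager many $v\in X_{T'}$. The section of $S$ at $z$ is a $\mathbf\Sigma^0_\xi$ subset of $\{0,1\}^{L\cap T'}$. This contradicts Lemma 4.1. □

To handle arbitrary equivalent norms, we use the Rainwater–Simons theorem [16]. Let $Y$ be a real Banach space, and let $\mathcal N\subseteq B_{Y^*}$ contain, for each $y\in Y$, a functional $u$ with $u(y)=\|y\|$. The theorem states that a bounded sequence in $Y$ that tends to $0$ at every member of $\mathcal N$ is weakly null.

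**Theorem 4.3.** *Let $0\le\alpha<\xi<\omega_1$. Let $V$ be a normed space, and let $U:C(K_\xi)\to V$ be a bounded linear operator that is bounded below on $C(\Omega)$. For every g.s.i.p. on $V$ there is $f\in C(K_\xi)$ such that $[Uf,\cdot]_\varphi$ is not of class $\alpha$ on the separable subspace $V_0:=U(C(\Omega))$.*

**Proof.** Suppose that all these functions are of class $\alpha$. For $y\in V_0$, let $m_y$ be the complex Borel measure on $\Omega$ defined by

$$\int f\,dm_y=[Uf,y]_\varphi,\qquad f\in C(\Omega).$$

Fix $t\in\Omega$ and clopen sets $O_n$ decreasing to $\{t\}$. The bounded sequence $(U1_{O_n})$ is not weakly null in $V_0$, since $U$ is an isomorphism of $C(\Omega)$ onto $V_0$. By (1.1), the Rainwater–Simons theorem applies to the real parts of the functionals $J_\varphi(y)/\|J_\varphi(y)\|$, $y\in V_0\setminus\{0\}$. Hence there is $y\in V_0$ with

$$m_y(\{t\})=\lim_n[U1_{O_n},y]_\varphi\ne0.$$

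The restrictions $m_y|_{O_n}$ converge in total variation to $m_y(\{t\})\delta_t$, where $\delta_t$ is the point mass at $t$. So there are a clopen $O\subseteq\Omega$, $\lambda\in\mathbb Q+i\mathbb Q$ and $k\in\mathbb N$ such that

$$\big\|\lambda\,m_y|_O-\delta_t\big\|<\tfrac13,\qquad\|J_\varphi(y)\|\le k. \tag{4.3}$$

For fixed $(O,\lambda,k)$, condition (4.3) is Borel in $(t,y)\in\Omega\times V_0$. Indeed, the first norm is the supremum of $|\lambda[U(1_Of),y]_\varphi-f(t)|$ over a countable dense subset of the unit ball of $C(\Omega)$. By (1.1), the second is the supremum of $|[x,y]_\varphi|$ over a countable dense subset of the unit ball of $V_0$.

The Jankov–von Neumann theorem [8, 18.1, 21.6] lets us choose $(y,O,\lambda,k)$ satisfying (4.3) as a function of $t$ with the Baire property. The restriction of this function to some dense $G_\delta$ set is continuous [8, 8.38]. Therefore there is a Cantor set $\Omega_0\subseteq\Omega$ on which $O,\lambda,k$ are constant and $y=y_t$ is continuous.

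For $t\in\Omega_0$ and $f\in C(K_\xi)$, put

$$\mu_t:=\lambda\,m_{y_t}|_O,\qquad Pf(t):=\lambda[U(1_Of),y_t]_\varphi,\qquad Qf(t):=\int_\Omega f\circ s\,d\mu_t.$$

By (4.3), $P$ and $Q$ are bounded linear operators. They agree on $C(\Omega)$, and every $Pf$ is of class $\alpha$. The map $t\mapsto\int g\,d\mu_t$ is Borel for continuous $g$, and hence, by dominated convergence, for all bounded Borel $g$. So every $Qf$ is Borel.

Apply Proposition 4.2 to $R:=P-Q$, obtaining a clopen set $A$. At each $t$ with $R1_A(t)=0$, (4.3) gives

$$|P1_A(t)-1_A(s(t))|=\Big|\int 1_A\circ s\;d(\mu_t-\delta_t)\Big|<\tfrac13.$$

Thus $\{t\in\Omega_0:\operatorname{Re}P1_A(t)>1/2\}$ coincides with $s^{-1}(A)$ on $\{R1_A=0\}$. This set is $\mathbf\Sigma^0_{\alpha+1}$, and $\alpha+1\le\xi$. This contradicts the choice of $A$. □

Taking $U$ to be the identity and recalling Theorem 3.1, we obtain the scale announced in the introduction.

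**Theorem 4.4.** *Let $1\le\xi<\omega_1$. The space $C(K_\xi)$ has a Borel s.i.p. of class $1+\xi$, and no equivalent norm on it has a g.s.i.p. of class $\alpha<\xi$. If $\xi$ is infinite, the least class attainable over all equivalent norms and all $\varphi$ is exactly $\xi$.*

## 5. Applications to Banach spaces of functions

The space $\ell_\infty$ satisfies the hypothesis of Theorem 4.3 for all $\xi$ at once.

**Theorem 5.1.** *Let $V$ be a normed space with a subspace $W$ isomorphic to $\ell_\infty$. For every g.s.i.p. on $V$ and every $\alpha<\omega_1$, there is $x\in W$ such that $[x,\cdot]_\varphi$ is not of class $\alpha$ on $W$. In particular, $V$ has no Borel g.s.i.p.*

**Proof.** Let $(t_n)$ be dense in $\Omega$. The operator $f\mapsto(f(s(t_n)))_n$ from $C(K_{\alpha+1})$ to $\ell_\infty$ is bounded, and it is isometric on $C(\Omega)$. Compose it with an isomorphism onto $W$ and apply Theorem 4.3. □

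This covers every equivalent norm on $L_\infty[0,1]$, on the bounded continuous functions on $\mathbb R$, and on the bounded operators on $\ell_2$. It also covers the Lipschitz functions on $[0,1]$, a hypothesis space of the kind used for classification in [19].

By a *Banach function space* we mean an order ideal in the space of measurable functions modulo null sets, equipped with a complete lattice norm.

**Corollary 5.2.** *A Banach function space over a countably generated $\sigma$-finite measure space has a Borel g.s.i.p. if and only if it is separable.*

**Proof.** Sufficiency is Proposition 2.1. Over such a measure space, a Banach function space with $\sigma$-order continuous norm is separable. A nonseparable one is therefore a $\sigma$-complete Banach lattice whose norm is not $\sigma$-order continuous. Such a lattice contains an isomorphic copy of $\ell_\infty$ [10, Proposition 1.a.7], and Theorem 5.1 applies. □

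For general Banach spaces, $\ell_\infty$ is not the only obstruction.

**Corollary 5.3.** *The $\ell_2$-sum $V$ of the spaces $C(K_\xi)$, $1\le\xi<\omega_1$, contains no isomorphic copy of $\ell_\infty$, and no equivalent norm on it has a Borel g.s.i.p.*

**Proof.** The second assertion follows from Theorem 4.3. By Theorems 3.1 and 5.1, no summand contains $\ell_\infty$. Rosenthal [15] proved that every bounded operator from $\ell_\infty$ into a space not containing $\ell_\infty$ is weakly compact. So all coordinates of a bounded operator $\ell_\infty\to V$ are weakly compact. Since $V^{**}$ is the $\ell_2$-sum of the biduals, the second adjoint of the operator has range in $V$. The operator is thus weakly compact and is not an embedding. □

We turn to separate measurability, where the class of $[x,\cdot]_\varphi$ may depend on $x$. We need Rosenthal's lemma [15, Lemma 1.1]. Let $(\nu_\alpha)$ be an uncountable bounded family of finitely additive measures on all subsets of a set, and let $(I_\alpha)$ be disjoint subsets of that set. The lemma provides an uncountable set $\Lambda$ of indices such that

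$$|\nu_\alpha|\Big(\bigcup_{\beta\in\Lambda\setminus\{\alpha\}}I_\beta\Big)<\tfrac12,\qquad\alpha\in\Lambda. \tag{5.1}$$

**Theorem 5.4.** *A normed space that contains an isomorphic copy of $\ell_\infty(\omega_1)$ has no separately Borel g.s.i.p.*

**Proof.** By restriction, it suffices to consider a g.s.i.p. for an equivalent norm on $\ell_\infty(\omega_1)$. Let $H_\alpha$ be the closure of the linear space of all $x$ for which $[x,\cdot]_\varphi$ is of class $\alpha$. For $x\in H_\alpha$, the function $[x,\cdot]_\varphi$ is a pointwise limit of a sequence of functions of class $\alpha$, so it is of class $\alpha+1$.

Choose disjoint countably infinite sets $I_\alpha\subseteq\omega_1$, $\alpha<\omega_1$. By Theorem 5.1, there is $x_\alpha\notin H_\alpha$ supported in $I_\alpha$ with $\|x_\alpha\|_\infty=1$. Choose a continuous functional $\nu_\alpha$ that vanishes on $H_\alpha$ and satisfies $\nu_\alpha(x_\alpha)=1$.

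Uncountably many $\nu_\alpha$ have a common norm bound. Regarding them as finitely additive measures, take $\Lambda$ as in (5.1). The pointwise sum $x:=\sum_{\alpha\in\Lambda}x_\alpha$ satisfies $|\nu_\alpha(x)|\ge1/2$ for all $\alpha\in\Lambda$. Since the spaces $H_\alpha$ increase and $\Lambda$ is unbounded in $\omega_1$, the vector $x$ lies in none of them. Hence $[x,\cdot]_\varphi$ is not Borel. □

In ZFC alone, $\ell_\infty(\omega_1)$ cannot be replaced here by $\ell_\infty$. A *strong $Q$-sequence* is a family $(N_\alpha)_{\alpha<\omega_1}$ of infinite subsets of $\mathbb N$ with the following property: for any sets $B_\alpha\subseteq N_\alpha$, there is $B\subseteq\mathbb N$ such that each $B\cap N_\alpha$ differs from $B_\alpha$ by a finite set. The existence of such a family is consistent with ZFC [18].

**Theorem 5.5.** *Give $\ell_\infty$ its usual norm. Under the continuum hypothesis it has a separately Borel s.i.p. If there is a strong $Q$-sequence, it has no separately Borel g.s.i.p. Hence, if ZFC is consistent, it does not decide whether such a g.s.i.p. exists.*

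**Proof.** The first assertion follows from Proposition 2.1.

For the second, fix a g.s.i.p. and a strong $Q$-sequence $(N_\alpha)$. For each $\alpha$, enumerate $N_\alpha$ without repetition as $\{n_{jk}:j,k\in\mathbb N\}$. Let $W_\alpha$ consist of the sequences $y$ that vanish off $N_\alpha$ and satisfy

$$y(n_{jk})=(1-1/k)\,a_j\quad\text{for some }a\in\ell_\infty.$$

This subspace is isometric to $\ell_\infty$.

Let $y\in W_\alpha\setminus\{0\}$, and let $h\in\ell_\infty$ vanish at all but finitely many points of $N_\alpha$. Since $|y|$ does not attain its supremum, $\|y+\theta h\|=\|y\|$ for all small $\theta\in\mathbb C$. By (1.1), $|[y,y]_\varphi+\theta[h,y]_\varphi|\le[y,y]_\varphi$ for these $\theta$. Hence

$$[h,y]_\varphi=0. \tag{5.2}$$

By Theorem 5.1, there is $x_\alpha\in W_\alpha$ such that $[x_\alpha,\cdot]_\varphi$ is not of class $\alpha+1$ on $W_\alpha$. The vector $x_\alpha$ is a uniform limit of simple functions supported in $N_\alpha$. So there is $B_\alpha\subseteq N_\alpha$ such that $[1_{B_\alpha},\cdot]_\varphi$ is not of class $\alpha$ on $W_\alpha$.

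Take $B$ as in the definition of a strong $Q$-sequence. By (5.2), $[1_B,\cdot]_\varphi=[1_{B_\alpha},\cdot]_\varphi$ on $W_\alpha$ for every $\alpha$. Thus $[1_B,\cdot]_\varphi$ is of no countable class, and so it is not Borel. □

The table below collects the bounds for Banach spaces.

| Space | Attainable | Impossible for every equivalent norm |
|---|---|---|
| separable | Borel | — |
| density at most $\aleph_1$ | separately Borel | — |
| $C(K_\xi)$, $\omega\le\xi<\omega_1$ | Borel, of class $\xi$ | any class $\alpha<\xi$ |
| containing $\ell_\infty$ | continuous at a dense $G_\delta$ set of points | any countable class |
| containing $\ell_\infty(\omega_1)$ | continuous at a dense $G_\delta$ set of points | separately Borel |
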